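# Accelerated Flow without Convexity: A Quadratic Speed-Up of Reversible Markov Chains by Interacting Particles

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper shows that a reversible Markov chain can be accelerated quadratically, with no convexity assumption on its target, by running many copies and coupling their random bits. Each of $N$ particles takes one step of the chain per round, and the $N$-fold product of the target is exactly invariant. For all $N$ above a threshold, the unlabeled ensemble has relaxation time $O(\lambda^{-1/2}+\lambda_{\rm ess}^{-1})$ rounds, with a universal constant. Here $\lambda$ is the spectral gap and $\lambda_{\rm ess}$ is the gap to the essential spectrum, so the bound is $O(\lambda^{-1/2})$ for finite chains and compact kernels. Neither term can be improved. Momentum methods with independent particles cannot attain this bound in general, because they are limited by conductance. The empirical measure of the particles follows a time discretization of the linearized accelerated flow of Taghvaei and Mehta. As a consequence, the normalized mean-squared error of an average over $K$ rounds is $O(1/(\lambda K^2))$ in the large-ensemble limit, under a spectral gap alone.

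## 1 Introduction

Momentum speeds up sampling from a log-concave distribution much as it speeds up convex optimization: a relaxation time $1/\lambda$ becomes $1/\sqrt\lambda$. Taghvaei and Mehta [1] gave this idea a variational form, as an accelerated flow of probability distributions, and approximated the flow by interacting particles. Their experiments showed acceleration for a bimodal target too. They asked for a convergence theory that assumes only a spectral gap, and for one that covers finitely many particles and a finite time step.

The convex theory has since been developed for the flow [2, 3], for proximal schemes [4], and for underdamped Langevin dynamics [5, 6, 7]. Without convexity the known gain disappears. For a target $e^{-f}$ with Poincaré constant $\alpha$ and $\nabla^2f\succeq-\kappa I$, the rates in [5, 8] scale as $\alpha/\sqrt{\alpha+\kappa}$. This loss reflects a real obstruction. A chain that is *lifted* by adding momentum or any other memory still needs time of order $1/\phi$, where $\phi$ is its conductance [9, 10]. For a target with two separated modes, $\phi$ is comparable to $\lambda$. Thus the square-root speed-up, which is the most that lifting can give [9, 11], is out of reach for such targets.

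In this paper we show that interaction removes the obstruction. The linearization of the accelerated flow at the target is a wave equation whose lowest frequency is of order $\sqrt\lambda$, whether or not $f$ is convex. A wave equation does not preserve positivity, so it cannot govern the law of one particle. It can govern the fluctuations of an ensemble, which are signed.

We construct such an ensemble from an arbitrary reversible chain, in discrete time and with no bias. We prove an accelerated bound for all permutation-symmetric observables, together with matching lower bounds. This answers both questions of [1] in the sense of relaxation time, for a new particle system. We do not analyze the deterministic algorithm of [1], or the nonlinear flow far from the target. Table 1 summarizes the comparison.

| | Independent chains | Independent lifted chains | This paper |
|---|---|---|---|
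| Relaxation time, in rounds | $1/\lambda$ | $\gtrsim\lambda^{-1/2}+\phi^{-1}$ | $\lesssim\lambda^{-1/2}+\lambda_{\rm ess}^{-1}$ |
| Gaussian modes at $\pm b$ (Sec. 4.2) | $\gtrsim b\,e^{b^2/2}$ | $\gtrsim b\,e^{b^2/2}$ | $\lesssim\sqrt b\,e^{b^2/4}$ |

*Table 1: Relaxation times with and without interaction.*

Several ingredients have a history. Our discrete wave equation is the one behind Szegedy's quantum walk [12] and second-order load balancing [13]. Lifted chains can simulate quantum walks [14], but they evade the conductance bound only by giving up invariance of the target or changing the ergodic flows [15]. Our coupling is a collective form of overrelaxation [16], related to antithetic parallel chains [17] and overrelaxed lattice gases [18]. The ensemble sampler of [19] also overcomes metastability, but it does so by teleporting particles to one another. The last step of our proof adapts the auxiliary-function method of hypocoercivity [20, 5, 21]. The main new estimate is a Bochner-type inequality in which permutation symmetry takes the place of convexity.

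Sec. 2 recalls the accelerated flow. Sec. 3 defines the ensemble and states the main result. Sec. 4 gives two interaction rules, with examples, and Sec. 5 concludes. Complete proofs are in the Appendix.

**Notation:** The target is a probability measure $\pi$ on a standard Borel space $\mathsf X$, and $\pi^N$ is its $N$-fold product. Norms and inner products are those of $L^2$ of the relevant stationary law. A function on $\mathsf X^N$ is *symmetric* if it is invariant under relabeling of the particles. For $x\in\mathsf X^N$, $x^{-i}$ is $x$ with its $i$-th entry removed.

## 2 Review of the accelerated flow of [1]

Let $\pi\propto e^{-f}$ on $\mathbb R^d$. With relative entropy as the objective and Nesterov's scaling, the Hamilton's equations of [1] read

$$\dot X_t=V_t,\qquad \dot V_t=-\frac3tV_t-\nabla\log\frac{\rho_t}{\pi}(X_t),\qquad \rho_t=\mathrm{Law}(X_t).\tag{1}$$

For convex $f$, and under a technical assumption, a Lyapunov argument in [1] shows that the relative entropy is $O(t^{-2})$. That argument depends on displacement convexity. The algorithms of [1] replace $\nabla\log\rho_t$ by a Gaussian or diffusion map estimate, which in general introduces a bias.

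## 3 Accelerated flow for an ensemble of Markov chains

### 3.1 Motivation and background

This subsection is heuristic and is not used in the proofs. Put $\rho_t=(1+\varepsilon q_t)\pi$ in (1), with velocities of order $\varepsilon$. To first order,

$$\partial_t^2q+\tfrac3t\,\partial_tq=\Delta_\pi q,\qquad \Delta_\pi=\Delta-\nabla f\cdot\nabla .$$

Only the spectrum of $\Delta_\pi$ matters here. Drop the damping, which will be supplied by restarts, and take a Markov kernel $P\approx I+\frac12(\Delta t)^2\Delta_\pi$. The leapfrog discretization is

$$q_{t+1}=2Pq_t-q_{t-1}.\tag{2}$$

A mode with eigenvalue $1-\lambda$ oscillates at frequency $\arccos(1-\lambda)\ge\sqrt{2\lambda}$. Our aim is to make the empirical measure of $N$ particles obey (2), up to an error much smaller than its $N^{-1/2}$ fluctuations.

### 3.2 Probabilistic form of the flow

Let $P$ be a $\pi$-reversible Markov kernel that is nonnegative as an operator. Any reversible kernel has this property after it is replaced by $(I+P)/2$. Assume that it has a spectral gap, and define

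$$\lambda=1-\sup_{\pi(\psi)=0,\ \|\psi\|=1}\langle\psi,P\psi\rangle>0,\qquad \lambda_{\rm ess}=1-\sup\big(\sigma_{\rm ess}(P)\cup\{0\}\big)\ge\lambda .$$

If $\mathsf X$ is finite or $P$ is compact, then $\lambda_{\rm ess}=1$.

**Seeds.** The random bits used in one step play the role of velocity. Let $\nu$ be the uniform law on $\Xi=\{-1,1\}^{\mathbb N}$. Choose a measurable $\Phi$ such that $\Phi(x,\xi)\sim P(x,\cdot)$ when $\xi\sim\nu$.

A *transport step* is a $(\pi\otimes\nu)$-reversible kernel $S$ that takes $(x,\xi)$ to a pair $(x',\eta)$ with $x'=\Phi(x,\xi)$. By reversibility $\Phi(x',\eta)=x$ almost surely, so $\eta$ is a seed that leads back. A transport step always exists: draw $\eta$ from $\nu$ conditioned on $\Phi(x',\eta)=x$.

For the usual Metropolis chains, $S$ is an explicit involution that costs one ordinary step [22, 23]. For example, let the seed encode a Gaussian increment $z$ and a uniform variable $v$, and put $a=\pi(x+z)/\pi(x)$. Then $S$ maps $(x,z,v)$ to $(x+z,-z,v/a)$ if $v<a$, and fixes it otherwise.

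**Collisions.** A *collision* is a family of kernels $R_x(\eta,d\xi)$ on $\Xi^N$, measurable in $x\in\mathsf X^N$, with two properties. Each $R_x$ is $\nu^N$-reversible, and the family is equivariant under relabeling of the particles.

**The flow.** Given $X_0\in\mathsf X^N$, draw $\eta_0\sim\nu^N$. One *round* consists of

$$\xi_t\sim R_{X_t}(\eta_t,\cdot),\qquad (X^i_{t+1},\eta^i_{t+1})\sim S\big((X^i_t,\xi^i_t),\cdot\big)\quad\text{independently for } i=1,\dots,N.\tag{3}$$

Let $Q_t$ be the kernel from $X_0$ to $X_t$, and let $P_N=P^{\otimes N}$. A *sweep* is the kernel

$$Q=\frac12P_N^T+\frac1{2T}\sum_{t=0}^{T-1}Q_t,\qquad T=\Big\lceil\max\Big\{\frac8{\sqrt\lambda},\ \frac2{\lambda_{\rm ess}}\Big\}\Big\rceil .\tag{4}$$

It uses at most $T$ steps of the chain per particle.

### 3.3 Main result

**Theorem 1.** *Let $P$ be any kernel as in Sec. 3.2. Use either collision of Sec. 4, with $N$ at least the corresponding finite threshold, (7) or (8).*

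*(i) $Q$ is reversible with respect to $\pi^N$. If $X_0\sim\pi^N$, then each pair $(X_t,X_{t+1})$ in (3) consists of $N$ independent stationary transitions of $P$.*

*(ii) Every symmetric $F\in L^2(\pi^N)$ with mean zero satisfies*

$$\|QF\|\le\Big(1-\frac1{200}\Big)\|F\| .$$

*Hence the relaxation time is at most $200\,T$ rounds, and every exchangeable initial law $\mu$ satisfies*

$$\chi^2(\mu Q^k\,|\,\pi^N)\le e^{-k/100}\,\chi^2(\mu\,|\,\pi^N).$$

*Proof sketch.* The key estimate is

$$\|u(X_{t+1})-2P_Nu(X_t)+u(X_{t-1})\|\le9\,\|(I-P_N)u\|\tag{5}$$

for symmetric $u$ in the slow spectral subspace of $P_N$. Expand the noise in $u(X_{t+1})$ according to the number of seeds involved. Terms with two or more seeds are bounded by $\|(I-P_N)u\|$ with no curvature assumption. By symmetry, the one-seed terms are close to a sum of one common function over all particles, and the collision reverses this sum. A summation by parts over $T$ rounds turns (5) into (ii). Details are in Appendices A and B. ∎

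To state the lower bounds, call a random sequence in $\mathsf X^N$ *admissible* if each consecutive pair consists of $N$ independent stationary transitions of $P$. This includes the position process of any stationary lift of $P_N$. A *scheme of length $T$* is a mixture of laws of pairs $(X,X')=(X_0,X_t)$ taken from admissible sequences, with $t\le T$. Its gap is

$$\mathrm{gap}=\inf_{F\text{ symmetric}}\frac{\mathbb E\,|F(X')-F(X)|^2}{2\,\mathrm{Var}(F)} .$$

Theorem 1 provides a scheme with gap at least $1/200$. For $0<\pi(A)\le\frac12$, let $\phi(A)=\pi(A)^{-1}\int_AP(x,A^c)\,\pi(dx)$. The conductance is $\phi=\inf_A\phi(A)$.

**Theorem 2.** *Consider any $N$ and any scheme of length $T$.*

*(i) $\mathrm{gap}\le\lambda T^2$.*

*(ii) $\mathrm{gap}\le2T\phi(A)\sqrt{1+3N\pi(A)}$ for every such $A$. If the particles have independent trajectories, then $\mathrm{gap}\le2T\phi(A)$.*

*(iii) For all values $0<\lambda\le\lambda_{\rm ess}\le1$, there is a kernel with these two gaps, not depending on $N$, for which $\mathrm{gap}\le4T\lambda_{\rm ess}$.*

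The proof is in Appendix C. So the order of $T$ in (4) is optimal as a function of $(\lambda,\lambda_{\rm ess})$, and it is optimal for each individual finite or compact kernel. Part (ii) shows that interaction and a large ensemble are both necessary when there is a bottleneck.

**Remark 1 (What is accelerated).** The gain is in parallel time and in work per sample. In stationarity, the average of $\psi$ over the particles and over $k$ sweeps has variance at most $400\,\mathrm{Var}_\pi(\psi)/(Nk)$. One effective sample therefore costs $O(T)$ steps instead of $O(1/\lambda)$.

The initial transient is not shown to be faster. For particles drawn independently from $\rho_0$, a burn-in of $(2\lambda)^{-1}\log_+\big(N\chi^2(\rho_0|\pi)\big)$ ordinary steps brings the divergence of the ensemble below $2$. Accuracy $\varepsilon$ then takes $O(T\log(1/\varepsilon))$ further rounds.

### 3.4 Targets with a Poincaré inequality

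The proximal sampler with step $s$ moves from $x$ by drawing $y\sim\mathcal N(x,sI)$, and then $x'$ from the density $q_y(x')\propto e^{-f(x')-|x'-y|^2/(2s)}$.

**Proposition 1.** *Let $\pi\propto e^{-f}$ on $\mathbb R^d$ satisfy $\alpha\,\mathrm{Var}_\pi(\psi)\le\int|\nabla\psi|^2d\pi$ for all smooth $\psi$. Suppose that $\|\nabla^2f\|\le L$, and that $|\nabla f(x)|^2/\log|x|\to\infty$ as $|x|\to\infty$. Then Theorem 1 applies to the proximal sampler with $s\le1/(2L)$, and*

$$T\le\big\lceil8\sqrt{1+1/(\alpha s)}\,\big\rceil .$$

The proof is in Appendix E. The dependence on the Poincaré constant is $\alpha^{-1/2}$, even if $\nabla^2f$ has eigenvalues as negative as $-L$. The hypotheses cover all finite Gaussian mixtures with a common covariance.

## 4 Numerical algorithm

Since $1/T<\lambda_{\rm ess}$, the spectral subspace $H$ of $P$ for $[1-1/T,1)$ has finite dimension $r$. Let $e=(e_1,\dots,e_r)$ be an orthonormal eigenbasis of $H$; these are the *slow modes*. If $r=0$, any collision will do, so assume $r\ge1$. For $\psi\in L^2(\pi)$, the noise in one step is

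$$g_\psi(x,\xi)=\psi(\Phi(x,\xi))-P\psi(x),\qquad \|g_\psi\|^2=\langle\psi,(I-P^2)\psi\rangle .$$

The collision has to reverse the total noise of the slow modes while keeping the seeds independent and uniform. We give two ways to do this.

**1. Cell collision:** Fix a *grid*, meaning a depth $m\ge1$ and a finite partition of $\mathsf X$ into cells $C_j$ with $\pi(C_j)\ge p>0$. The new seeds are built one bit at a time. For $\ell=0,\dots,m-1$, each cell $C_j$ and each word $w\in\{-1,1\}^\ell$, let

$$A_{j,w}=\{i:\ x^i\in C_j,\ \eta^i\text{ begins with }w\},\qquad A'_{j,w}=\{k:\ x^k\in C_j,\ \xi^k\text{ begins with }w\}.$$

Regard these as two separate lists, and choose a uniformly random matching of maximal size between them. If $i\in A_{j,w}$ is matched to $k\in A'_{j,w}$, set $\xi^k(\ell+1)=-\eta^i(\ell+1)$. Unmatched members of $A'_{j,w}$ receive fresh fair bits. All bits beyond the $m$-th are fresh.

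This rule handles $mN$ bits and never evaluates the target or the slow modes. It leaves $\pi^N$ invariant for every grid and every $N$.

Let $h_\psi$ be the conditional expectation of $g_\psi$ given the cell of $x$ and the first $m$ bits of $\xi$. For Theorem 1(ii), take a grid so fine that

$$\|g_\psi-h_\psi\|\le\lambda\|\psi\|\qquad\text{for all }\psi\in H,\tag{6}$$

and take

$$N\ge\frac{2^m}{p^2\lambda^4}.\tag{7}$$

Such a grid always exists. Let $m\to\infty$ along any refining sequence of finite partitions that generates the Borel sets, and merge null cells into others. Then (6) eventually holds, by martingale convergence and because $\dim H<\infty$.

**2. Mode collision:** Choose $B\ge1$ with $\int_{\{|e|>B\}}|e|^2d\pi\le\lambda^2$, and put $\tilde e=e\,1_{\{|e|\le B\}}$. Couple $\eta,\xi\sim\nu^N$ so as to minimize

$$\mathbb E\Big|\sum_i\big(g_{\tilde e}(x^i,\eta^i)+g_{\tilde e}(x^i,\xi^i)\big)\Big|^2,$$

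and symmetrize the coupling as in Appendix B. The threshold is

$$N\ge512\,r\,(B/\lambda)^6.\tag{8}$$

On $\mathbb R^d$, the threshold (7) will typically be exponential in $d$. The threshold (8) involves only the gap and the number and size of the slow modes. However, the mode collision requires knowledge of those modes, so it is mainly an existence result.

> **Algorithm 1: One sweep**
>
> **Input:** positions $X^1,\dots,X^N$, length $T$, a collision $R$.
>
> 1. With probability $1/2$, move each particle independently by $T$ steps of $P$, and return.
> 2. Otherwise draw $\tau$ uniformly from $\{0,\dots,T-1\}$, and draw fresh seeds $\eta^1,\dots,\eta^N$.
> 3. Repeat $\tau$ times: draw $\xi\sim R_X(\eta,\cdot)$, then update $(X^i,\eta^i)\sim S((X^i,\xi^i),\cdot)$ for each $i$.
> 4. Return the positions.

**Remark 2 (Relation to momentum flips and quantum walks).** Flipping the velocity of each particle, as Hamiltonian methods do, reverses only the odd functions of the velocity. The remaining even part is what brings $\nabla^2f$ into the usual analysis. The cell collision approximately reverses the ensemble sum of *every* centered function that the grid resolves. On such sums it acts as $2\Pi-I$, where $\Pi$ averages over the seed. A round then acts as $(2\Pi-I)S$, which is the walk operator of [12].

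### 4.1 Finite example

Let $|\mathsf X|=n$ and $\pi_{\min}=\min_x\pi(x)$. Take singletons as cells, and let $\Phi(x,\cdot)$ be the inverse distribution function of $P(x,\cdot)$. It is constant on all but at most $n$ of the $2^m$ dyadic intervals, so

$$\|g_\psi-h_\psi\|^2\le n2^{-m}\max\psi^2\le n2^{-m}\|\psi\|^2/\pi_{\min}.$$

Choose the least $m$ with $2^m\ge n/(\pi_{\min}\lambda^2)$. It follows that every lazy reversible chain with gap $\lambda$ is accelerated to $T=\lceil8/\sqrt\lambda\rceil$ by any $N\ge2n\,\pi_{\min}^{-3}\lambda^{-6}$ particles. They interact only when they occupy the same state.

### 4.2 Non-Gaussian example

Take $\pi=\frac12\mathcal N(-b,1)+\frac12\mathcal N(b,1)$ with $b\ge1$, which up to scale is the family simulated in [1]. Use the proximal sampler with $s=1/(2b^2)$. Appendix E shows that, for a universal constant $C$,

$$T\le C\sqrt b\,e^{b^2/4},\qquad \phi\big((0,\infty)\big)\le Cb^{-1}e^{-b^2/2}.\tag{9}$$

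By Theorem 2(ii), independent particles need at least order $b\,e^{b^2/2}$ rounds, whatever momentum they carry. Interaction halves the Arrhenius exponent.

### 4.3 Comparison with MCMC

Write $\rho^N_t(\psi)=N^{-1}\sum_i\psi(X^i_t)$, and consider the error of the time average,

$$\mathrm{m.s.e.}_K=\mathbb E\Big|\frac1K\sum_{t=0}^{K-1}\rho^N_t(\psi)-\pi(\psi)\Big|^2 .$$

For independent chains and a slowest mode $\psi$, the quantity $N\cdot\mathrm{m.s.e.}_K$ is of order $\mathrm{Var}_\pi(\psi)/(\lambda K)$ when $K\ge1/\lambda$. The next result confirms that the ensemble follows (2) and improves $1/K$ to $1/K^2$. It does not involve $\lambda_{\rm ess}$.

**Theorem 3.** *Let $\psi\in L^2(\pi)$ and $\delta>0$. There are a grid and an $N_0$ such that, for all $N\ge N_0$, the flow (3) with the cell collision and $X_0\sim\pi^N$ satisfies*

*(i) $N\,\mathbb E\,|\rho^N_{t+1}(\psi)-2\rho^N_t(P\psi)+\rho^N_{t-1}(\psi)|^2\le\delta$ for all $t\ge1$;*

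*(ii) $N\cdot\mathrm{m.s.e.}_K\le\dfrac{4\,\mathrm{Var}_\pi(\psi)}{\lambda K^2}+\delta$ for all $K\ge1$.*

The proof is in Appendix D.

## 5 Conclusion and directions for future work

For a large ensemble of unlabeled particles, the square-root speed-up of the relaxation time depends only on the spectrum of the chain. It needs neither convexity nor large conductance, and it is compatible with exact invariance at finite $N$ and finite step size. Three questions remain: (i) the least $N$ for a given chain, between Theorem 2(ii) and the thresholds (7) and (8); (ii) an efficient mode collision based on learned slow modes; and (iii) whether a local collision can also shorten the initial transient.

## Appendix A. Restatement of the main result and its proof

Call a collision *reflecting* if there is a measurable $h:\mathsf X\times\Xi\to\mathbb R^r$, with $\int h(x,\xi)\,\nu(d\xi)=0$ for every $x$, such that the following hold for each unit vector $\theta\in\mathbb R^r$:

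- **(R1)** $\|\theta\cdot(g_e-h)\|^2\le\lambda^2$.
- **(R2)** $\int|\theta\cdot h(x,\xi)|^2\,\nu(d\xi)\le N\lambda^2$ for every $x\in\mathsf X$.
- **(R3)** $\mathbb E\,\big|\theta\cdot\sum_i\big(h(x^i,\eta^i)+h(x^i,\xi^i)\big)\big|^2\le N\lambda^2$ for every $x\in\mathsf X^N$, where $\eta\sim\nu^N$ and $\xi\sim R_x(\eta,\cdot)$.

Appendix B shows that both collisions of Sec. 4 are reflecting above their thresholds. Theorem 1 therefore follows from the next statement.

**Theorem 4.** *Part (i) of Theorem 1 holds for every collision. Part (ii) holds for every reflecting collision with $N\ge2$.*

*Proof.* Throughout, $X_0\sim\pi^N$, and we define $X^i_{-1}=\Phi(X^i_0,\eta^i_0)$.

**Step 1: Exactness.** The collision and the $N$ transport steps define self-adjoint Markov operators $\mathbf R$ and $\mathbf S$ on $L^2(\pi^N\otimes\nu^N)$. Hence $(X_t,\eta_t)$ and $(X_t,\xi_t)$ both have law $\pi^N\otimes\nu^N$ for all $t\ge0$. Moreover, almost surely,

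$$X^i_{t+1}=\Phi(X^i_t,\xi^i_t),\qquad X^i_{t-1}=\Phi(X^i_t,\eta^i_t).\tag{10}$$

This gives the law of consecutive pairs.

The operator $\mathbf R$ fixes functions of position. For two such functions, $\langle F,Q_tG\rangle=\langle F,(\mathbf R\mathbf S)^t\mathbf R\,G\rangle$. Since $(\mathbf R\mathbf S)^t\mathbf R$ is self-adjoint, so are $Q_t$ and $Q$. All these operators commute with relabeling, so they preserve symmetric functions.

**Step 2: Slow functions of the ensemble.** Let $\mathcal H$ be the space of symmetric functions in the spectral subspace of $P_N$ for $[1-1/T,1)$. Put $V=\mathbb R1\oplus H$. The restriction of $P$ to $V^\perp$ has norm strictly below $1-1/T$, so $\mathcal H\subset V^{\otimes N}$.

Let $P_i$ denote $P$ acting on the $i$-th variable, and let $M_i$ integrate that variable against $\pi$. Define

$$\mathcal L=\sum_i(I-P_i),\qquad \mathcal M=\sum_i(I-M_i).$$

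All these operators commute, and $0\le\lambda\mathcal M\le\mathcal L$.

Fix $u\in\mathcal H$ and put $a=\|\mathcal Lu\|$. The function $u$ is a sum of orthogonal products of eigenfunctions whose eigenvalues $1-a_i$ satisfy $\prod_i(1-a_i)\ge1-1/T\ge7/8$. For each such product,

$$1-\prod_i(1-a_i)\ \ge\ \sum_ia_i\prod_{j\ne i}(1-a_j)\ \ge\ \frac78\sum_ia_i .$$

Therefore

$$a\le\tfrac87\,\|(I-P_N)u\|.\tag{11}$$

Since $u$ is symmetric and belongs to $V^{\otimes N}$,

$$u(x)=u_0(x^{-i})+\sum_{k=1}^re_k(x^i)\,u_k(x^{-i}),$$

where the $u_k$ are symmetric functions of $N-1$ variables that do not depend on $i$. Define $c:\mathsf X^{N-1}\to\mathbb R^r$ by $c_k=P^{\otimes(N-1)}u_k$, and view $c$ as a function of $x^{-1}$. Expanding $\mathcal M^2$ and using symmetry gives

$$\|\mathcal Mu\|^2=N\|(I-M_1)u\|^2+N(N-1)\|(I-M_1)(I-M_2)u\|^2 .$$

The $e_k$ are orthonormal, and $P^{\otimes(N-1)}$ is a contraction that commutes with $M_2$. Thus

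$$N\|c\|^2+N(N-1)\|(I-M_2)c\|^2\le\|\mathcal Mu\|^2\le a^2/\lambda^2 .\tag{12}$$

**Step 3: Proof of (5).** Put $U(x,\xi)=u(\Phi(x^1,\xi^1),\dots,\Phi(x^N,\xi^N))$, and let $\Pi_i$ average over $\xi^i$. Hoeffding's orthogonal decomposition is $U=\sum_JU_J$, where

$$U_J=\prod_{i\in J}(I-\Pi_i)\prod_{j\notin J}\Pi_j\,U,\qquad J\subset\{1,\dots,N\}.$$

In each coordinate, $\psi\mapsto\psi\circ\Phi$ is an isometry. Its average over the seed is $P\psi$, and its centered part is $g_\psi$. Consequently

$$U_\emptyset=P_Nu,\qquad U_{\{i\}}=g_e(x^i,\xi^i)\cdot c(x^{-i}).$$

Let $G_0=\sum_{|J|\ge2}U_J$. Since $I-P_i^2\le2(I-P_i)$,

$$\|G_0\|^2\le\sum_{i<j}\|(I-\Pi_i)(I-\Pi_j)U\|^2=\sum_{i<j}\langle u,(I-P_i^2)(I-P_j^2)u\rangle\le2\langle u,\mathcal L^2u\rangle=2a^2 .$$

Put $\bar c(x)=N^{-1}\sum_ic(x^{-i})$, and split $\sum_iU_{\{i\}}=G_1+G_2+G_3$ with

$$\begin{aligned}
G_1&=\sum_i(g_e-h)(x^i,\xi^i)\cdot c(x^{-i}),\\
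G_2&=\sum_ih(x^i,\xi^i)\cdot\big(c(x^{-i})-\bar c(x)\big),\\
G_3&=\bar c(x)\cdot\sum_ih(x^i,\xi^i).
\end{aligned}$$

Given $x$, the summands of $G_1$ are independent and centered, and so are those of $G_2$. Since $(x^i,\xi^i)$ is independent of $x^{-i}$, (R1) and (12) give

$$\|G_1\|^2\le N\lambda^2\|c\|^2\le a^2 .$$

The vectors $c(x^{-i})$ and $c(x^{-j})$ differ by the independent resampling of one argument of $c$. Their mean-square distance is therefore $2\|(I-M_2)c\|^2$. By (R2) and (12),

$$\begin{aligned}
\|G_2\|^2&\le N\lambda^2\sum_i\mathbb E|c(x^{-i})-\bar c(x)|^2=\lambda^2\sum_{i<j}\mathbb E|c(x^{-i})-c(x^{-j})|^2\\
&=\lambda^2N(N-1)\|(I-M_2)c\|^2\le a^2 .
\end{aligned}$$

Applying (R3) conditionally on $X_t$, and then Jensen's inequality and (12),

$$\|G_3(X_t,\eta_t)+G_3(X_t,\xi_t)\|^2\le N\lambda^2\|\bar c\|^2\le N\lambda^2\|c\|^2\le a^2 .$$

By (10),

$$u(X_{t+1})-2P_Nu(X_t)+u(X_{t-1})=\sum_{k=0}^3\big(G_k(X_t,\xi_t)+G_k(X_t,\eta_t)\big).$$

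The norm of the right side is at most $(2\sqrt2+2+2+1)a$. Since $\frac87(5+2\sqrt2)<9$, inequality (11) yields (5).

**Step 4: The spectral gap.** Let $F$ be symmetric, with mean zero and $\|F\|=1$. Put

$$\mathcal E_1=\frac1T\sum_{t=0}^{T-1}\langle F,(I-Q_t)F\rangle=\frac1{2T}\sum_{t=0}^{T-1}\|F(X_t)-F(X_0)\|^2,\qquad \mathcal E_2=\langle F,(I-P_N^T)F\rangle .$$

Then $\langle F,(I-Q)F\rangle=(\mathcal E_1+\mathcal E_2)/2$. Let $F_*$ be the projection of $F$ onto $\mathcal H$. Since $(1-1/T)^T\le1/2$, the spectral theorem gives

$$\|F-F_*\|^2\le2\mathcal E_2 .\tag{13}$$

Set $u=(I-P_N)^{-1}F_*\in\mathcal H$ and $D_t=u(X_{t+1})-2u(X_t)+u(X_{t-1})$. By (10), $\mathbb E[D_t\,|\,X_t]=-2F_*(X_t)$. By (5), the difference between $D_t$ and this conditional mean has norm at most $9\|F_*\|$. Hence

$$\mathbb E[F(X_t)D_t]=-2\|F_*\|^2,\qquad \|D_t\|^2\le85\|F_*\|^2 .$$

The sum $\sum_{t<T}D_t$ telescopes to $[u(X_T)-u(X_{T-1})]-[u(X_0)-u(X_{-1})]$. Each bracket has squared norm $2\langle u,(I-P_N)u\rangle\le2\|F_*\|^2/\lambda$, because $P_N$ has gap $\lambda$. By Cauchy–Schwarz,

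$$\begin{aligned}
2T\|F_*\|^2&=\sum_{t<T}\mathbb E\big[(F(X_0)-F(X_t))D_t\big]-\mathbb E\Big[F(X_0)\sum_{t<T}D_t\Big]\\
&\le\Big(T\sqrt{170\,\mathcal E_1}+2\sqrt{2/\lambda}\Big)\|F_*\| .
\end{aligned}$$

Since $T\ge8/\sqrt\lambda$, it follows that $\|F_*\|^2\le85\,\mathcal E_1+\frac1{16}$. Adding (13),

$$\frac{15}{16}\le85\,\mathcal E_1+2\,\mathcal E_2\le170\,\langle F,(I-Q)F\rangle .$$

Thus $\langle F,QF\rangle\le1-\frac1{200}$. Also $Q\ge-\frac12I$, because $P_N^T\ge0$. As $Q$ is self-adjoint, this proves the norm bound. The $\chi^2$ bound follows by applying it to the symmetric function $d\mu/d\pi^N-1$. ∎

## Appendix B. The two collisions are reflecting

**Lemma 1.** *The cell rule is a collision. Let $h(x,\xi)$ be a real function of the cell of $x$ and the first $m$ bits of $\xi$, with $\int h(x,\cdot)\,d\nu=0$. Then, at every point and for every configuration respectively,*

$$\int h(x,\cdot)^2d\nu\le\frac{\|h\|^2}p,\qquad \mathbb E\Big|\sum_i\big(h(x^i,\eta^i)+h(x^i,\xi^i)\big)\Big|^2\le\frac{2\sqrt{2^mN}}p\,\|h\|^2 .$$

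*Proof.* The rule is equivariant by construction. Fix the positions and let $\eta\sim\nu^N$. Let $\mathcal F_\ell$ be generated by the first $\ell$ bits of all old and new seeds, and by the matchings for words of length at most $\ell$. The bits $\eta^i(\ell+1)$ are independent of $\mathcal F_\ell$.

Given $\mathcal F_\ell$, the old and new bits at place $\ell+1$ can therefore be generated as follows. Each matched pair receives an independent fair sign, taken with opposite values at its two ends. Each unmatched entry of either list receives its own independent fair sign. This description and the law of the matchings are symmetric in $\eta$ and $\xi$. Beyond place $m$, all bits on both sides are independent. So $(\eta,\xi)$ has the same law as $(\xi,\eta)$, which is reversibility.

For a word $w$ of length $\ell<m$, define the Haar function $\chi_w(\xi)=1\{\xi\text{ begins with }w\}\,\xi(\ell+1)$. These functions form an orthogonal basis of the centered functions of $m$ bits, with $\|\chi_w\|^2=2^{-|w|}$. On $C_j$ write $h=\sum_w\beta_{j,w}\chi_w$, and put $v_j=\sum_w\beta_{j,w}^22^{-|w|}$. Then $\sum_j\pi(C_j)v_j=\|h\|^2$, so $\sum_jv_j\le\|h\|^2/p$. This proves the first bound.

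The sum in the second bound equals $\sum_{j,w}\beta_{j,w}D_{j,w}$, where

$$D_{j,w}=\sum_{i\in A_{j,w}}\eta^i(\ell+1)+\sum_{k\in A'_{j,w}}\xi^k(\ell+1),\qquad \ell=|w|.$$

Matched terms cancel. Given $\mathcal F_\ell$, the variable $D_{j,w}$ is thus a sum of $\big||A_{j,w}|-|A'_{j,w}|\big|$ independent fair signs. Different pairs $(j,w)$ at the same level use different signs, and the variables from earlier levels are $\mathcal F_\ell$-measurable. Hence the $D_{j,w}$ are orthogonal.

Both list sizes have law $\mathrm{Bin}(n_j,2^{-\ell})$, where $n_j\le N$ is the number of particles in $C_j$. So $\mathbb ED_{j,w}^2\le2\sqrt{N2^{-\ell}}$, and

$$\sum_{j,w}\beta_{j,w}^2\,\mathbb ED_{j,w}^2\le2\sqrt{2^mN}\sum_jv_j .\qquad∎$$

**Cell collision.** Take $h=h_e$. Condition (R1) is (6). For a unit vector $\theta$, we have $\|\theta\cdot h\|^2\le\|g_{\theta\cdot e}\|^2\le2/T\le1/4$. Lemma 1 and (7) now give (R2) and (R3).

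**Mode collision.** Take $h=g_{\tilde e}$. Condition (R1) holds because $\|g_\psi\|\le\|\psi\|$ and $\|e-\tilde e\|\le\lambda$. Also $|h|\le2B$ and $\int|h(x,\cdot)|^2d\nu\le B^2$, so (8) gives (R2).

For (R3), we use the following inequality [24, Theorem 3.1]. If $Z$ and $Z'$ are square-integrable random vectors in $\mathbb R^r$, then

$$W_2^2(\mathrm{Law}\,Z,\mathrm{Law}\,Z')\le4\sup\big\{\mathbb E\varphi(Z)-\mathbb E\varphi(Z'):\ \nabla\varphi\text{ is 1-Lipschitz}\big\}.$$

Fix $x$, and let $Z=\sum_iY_i$ with $Y_i=h(x^i,\eta^i)$. The $Y_i$ are independent and centered, with $\mathbb E|Y_i|^3\le2B^3$. Given $\varphi$ as above, let $\varphi_\sigma$ be its convolution with $\mathcal N(0,\sigma^2I)$. Then $|\varphi_\sigma-\varphi|\le r\sigma^2/2$, and Gaussian integration by parts gives $|D^3\varphi_\sigma[y,y,y]|\le|y|^3/\sigma$.

Following Lindeberg, replace $Y_i$ by $-Y_i$ one index at a time. The first two moments agree, so each replacement changes the expectation of $\varphi_\sigma$ by at most $\mathbb E|Y_i|^3/(3\sigma)$. Thus

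$$|\mathbb E\varphi(Z)-\mathbb E\varphi(-Z)|\le r\sigma^2+NB^3/\sigma .$$

Choosing $\sigma=B(N/r)^{1/3}$ and using (8),

$$W_2^2(\mathrm{Law}\,Z,\mathrm{Law}(-Z))\le8\,r^{1/3}N^{2/3}B^2\le N\lambda^2 .$$

So two copies $Z,Z'$ can be coupled with $\mathbb E|Z+Z'|^2\le N\lambda^2$. An optimal coupling can be chosen measurably in $x$ [25, Corollary 5.22]. Draw $\eta$ and $\xi$ from $\nu^N$, conditioned on their sums being $Z$ and $Z'$ respectively. Finally, average this joint law over the exchange of $\eta$ with $\xi$, and over simultaneous relabelings of $(x,\eta,\xi)$. Both operations preserve the marginals and the bound. The conditional law of $\xi$ given $\eta$ is then a collision that satisfies (R3). ∎

## Appendix C. Proof of Theorem 2

Each estimate on $\mathbb E|F(X')-F(X)|^2$ below is preserved under mixtures. It therefore suffices to treat $(X,X')=(X_0,X_t)$ with $t\le T$.

(i) Take $F(x)=\sum_i\psi(x^i)$. One round changes $F$ by an amount of squared norm $2N\langle\psi,(I-P)\psi\rangle$. By the triangle inequality,

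$$\mathrm{gap}\le T^2\,\frac{\langle\psi,(I-P)\psi\rangle}{\mathrm{Var}_\pi(\psi)}.$$

Now take the infimum over $\psi$.

(ii) Let $n(x)=\sum_i1_A(x^i)$. In each round, a given particle enters or leaves $A$ with probability $2\pi(A)\phi(A)$. Apply the definition of the gap to $F=1\{n>k\}$ and sum over $k\ge0$. This gives

$$\mathrm{gap}\cdot\mathbb E|D|\le\mathbb E|n(X')-n(X)|\le2TN\pi(A)\phi(A),$$

where $D$ is the difference of two independent $\mathrm{Bin}(N,\pi(A))$ variables. Put $v=\mathbb ED^2$, so that $v\ge N\pi(A)$. Since $D$ is a sum of independent symmetric variables with values in $\{-1,0,1\}$, we have $\mathbb ED^4\le v+3v^2$. By Hölder's inequality,

$$\mathbb E|D|\ge\frac{v^{3/2}}{(\mathbb ED^4)^{1/2}}\ge\frac v{\sqrt{1+3v}}\ge\frac{N\pi(A)}{\sqrt{1+3N\pi(A)}} .$$

This proves the first claim. If the trajectories are independent, then $n(X')-n(X)$ is a sum of independent centered terms, with second moment at most $2TN\pi(A)\phi(A)$. Since $2\mathrm{Var}(n)\ge N\pi(A)$, the choice $F=n$ proves the second claim.

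(iii) Let $\lambda\le\beta\le1$. On $\{0,1\}\times[0,1]$ with the uniform law, resample the first coordinate with probability $\lambda$. Independently, resample the second with probability $\beta$. The eigenvalues are $1$ and $1-\lambda$, together with $1-\beta$ and $(1-\lambda)(1-\beta)$, which have infinite multiplicity. So the spectral gap is $\lambda$ and $\lambda_{\rm ess}=\beta$. Apply (ii) to $A=\{0,1\}\times[0,1/(2N)]$, for which $\phi(A)\le\beta$. ∎

## Appendix D. Proof of Theorem 3

For $v\in L^2(\pi)$ and $t\ge0$, equation (10) gives

$$\varepsilon_t(v):=\rho^N_{t+1}(v)-2\rho^N_t(Pv)+\rho^N_{t-1}(v)=\frac1N\sum_i\big(g_v(X^i_t,\xi^i_t)+g_v(X^i_t,\eta^i_t)\big).$$

Split $g_v=(g_v-h_v)+h_v$. Use independence across particles for the first part, and Lemma 1 for the second:

$$\sqrt N\,\|\varepsilon_t(v)\|\le2\|g_v-h_v\|+\Big(\frac2p\sqrt{\frac{2^m}N}\Big)^{1/2}\|v\| .$$

Let $u=(I-P)^{-1}(\psi-\pi(\psi))$. Choose first the grid and then $N_0$ so that the right side is at most $\sqrt\delta$ for both $v=\psi$ and $v=u$. This proves (i).

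For (ii), note that

$$2\big(\rho^N_t(\psi)-\pi(\psi)\big)=\varepsilon_t(u)-\big(\rho^N_{t+1}(u)-2\rho^N_t(u)+\rho^N_{t-1}(u)\big).$$

Sum over $0\le t<K$. The second differences telescope to two first differences. Each of these has squared norm $2\langle u,(I-P)u\rangle/N\le2\mathrm{Var}_\pi(\psi)/(N\lambda)$. Therefore

$$\sqrt{N\cdot\mathrm{m.s.e.}_K}\le\frac{\sqrt\delta}2+\frac1K\sqrt{\frac{2\mathrm{Var}_\pi(\psi)}\lambda},$$

and squaring gives (ii). ∎

## Appendix E. The proximal sampler

**Proof of Proposition 1.** Let $\pi_s=\pi*\mathcal N(0,sI)$, and define $\Gamma:L^2(\pi)\to L^2(\pi_s)$ by $\Gamma\psi(y)=\int\psi\,q_y\,dx$. Then $P=\Gamma^*\Gamma$ is reversible and nonnegative. By [26], under the Poincaré inequality one step contracts $\chi^2(\cdot|\pi)$ by the factor $(1+\alpha s)^{-2}$. Hence $\lambda\ge\alpha s/(1+\alpha s)$. It remains to show that $P$ is compact, so that $\lambda_{\rm ess}=1$.

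In this paragraph, constants depend on $d$ and $s$. The Hessian of $-\log q_y$ lies between $I/(2s)$ and $3I/(2s)$. If $x_y$ is the mode of $q_y$, it follows that

$$q_y(x)\le Ce^{-|x-x_y|^2/(4s)},\qquad |x_y-y|\ge\tfrac{2s}3|\nabla f(y)| .$$

By Bayes' formula, the squared Hilbert–Schmidt norm of $\Gamma$ is

$$\iint\frac{q_y(x)^2}{\pi(x)}\,\pi_s(y)\,dx\,dy=C\iint q_y(x)\,e^{-|x-y|^2/(2s)}\,dx\,dy\le C'\int e^{-c|\nabla f(y)|^2}dy .$$

The last integral is finite by the growth assumption. ∎

**Proof of (9).** Here $f''(x)=1-b^2/\cosh^2(bx)$, so Proposition 1 applies with $L=b^2$. For an even density, Muckenhoupt's criterion [27] gives a Poincaré constant with

$$\frac1\alpha\le4\sup_{x>0}\ \pi([x,\infty))\int_0^x\frac{dy}{\pi(y)} .$$

On $(0,\infty)$, the density $\pi$ lies between one half of the density of $\mathcal N(b,1)$ and that density itself. The integral over $[0,b]$ is therefore at most $Ce^{b^2/2}/b$. For $x>b$, the integral over $[b,x]$ multiplied by the tail $\pi([x,\infty))$ is bounded by a universal constant. Thus $1/(\alpha s)\le Cb\,e^{b^2/2}$, which gives the bound on $T$.

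For the conductance, let $(X,Y,X')$ be one stationary step. If $X$ and $X'$ have different signs, then one of them differs in sign from $Y$. Given $X=x$, the probability that $Y$ has the opposite sign is at most $e^{-x^2/(2s)}=e^{-b^2x^2}$. The pair $(X',Y)$ has the same law as $(X,Y)$, and $\pi(x)\le e^{-b^2/2}\cosh(bx)$. Hence

$$\phi\big((0,\infty)\big)=\mathbb P(XX'<0)\le2e^{-b^2/2}\int\cosh(bx)\,e^{-b^2x^2}dx=Cb^{-1}e^{-b^2/2}.\qquad∎$$
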